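# Cross-Fitted Bounds on the Distribution of Treatment Effects: A Random-Walk Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fava (2026a) builds confidence intervals for the share of people harmed by a treatment from cross-fitted, covariate-adjusted bounds. His proof of their validity rests on uniform Donsker theory. I give a short proof from one inequality for a simple random walk. Joint asymptotic normality and uniform validity of the one-sided intervals follow under the original assumptions. The two-sided claim needs a correction: it holds when a tuning threshold shrinks slowly enough, and an example shows that it can fail otherwise.

## 1 Introduction

How many people does a treatment harm? A randomized trial reveals one potential outcome per person, so it can only bound

$$\theta=P(Y(1)-Y(0)\le\delta).$$

Fava (2026a), first circulated in 2024, estimates the bounds by subtracting a learned function of the covariates from the outcome and optimizing the difference of two empirical CDFs. His main result, Theorem 4, is that the resulting confidence intervals are uniformly valid however slowly the learner converges. The proof must deal with two estimated objects: the adjustment function, and an optimizer chosen on the evaluation data.

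My first contribution is a proof that deals with both at once. Label each unit by whether its outcome falls below the limiting cutoff. Near the optimum, only a small fraction of units can receive a different label from the estimated cutoff. After symmetrization, their total effect is controlled by a simple random walk with one step for each such unit, so it is $o_P(\sqrt n)$. The estimator therefore behaves like a difference of two sample proportions, shifted in the conservative direction. Doob's inequality and Lindeberg's central limit theorem are the only substantial tools needed for this conclusion.

My second contribution concerns the two-sided interval. It compares the estimated width of the bounds with a threshold $h_n$, and Fava allows any $h_n\to0$ with $\sqrt n\,h_n\to\infty$. **In that generality the two-sided claim is false, so I do not prove it in that form.** For each such sequence, I give a distribution and a learner that satisfy all his assumptions and for which the nominal 95% interval has limiting coverage below 92.5%. I prove the claim under his assumptions for every $h_n$ that tends to zero slowly enough. I also prove it for every $h_n$ when the width of the identified set is bounded away from zero. The rest of his Theorems 3–5 is proved at full strength.

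The bounds go back to Makarov (1982) and Williamson and Downs (1990). Fan and Park (2010) give their version with covariates and develop inference without covariates. Semenova (2025) and Ji et al. (2026) study related cross-fitted estimators, which in this problem omit the final optimization. Fava (2025) proves general limit theorems for split-sample empirical processes, and Fava (2026b) studies dependence across folds when the standardized scores need not converge. The two-sided interval is due to Stoye (2009), building on Imbens and Manski (2004).

Several ingredients of my argument are known. Conditioning on the training folds is standard (Chernozhukov et al., 2018). The closest idea is in Zheng and van der Laan (2010, Lemma 2), who combine that conditioning with a vanishing envelope and an entropy bound. Symmetrizing an empirical CDF and ordering the sample is a textbook device (see Pollard, 1984, Chapter II), and Reeve (2024) obtains sharp local bounds for empirical CDFs from Doob's inequality. What I add is the reduction of Fava's theorem to one elementary bound of this kind, together with the correction.

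Section 2 gives the setup and Section 3 the inequality. Section 4 states the results on inference, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Setup and Bounds via Covariate Adjustment

This section records the one fact about identification that inference requires. Replacing $Y(0)$ by $Y(0)+\delta$ reduces the problem to $\delta=0$. The data are $n$ i.i.d. copies of $(Y,D,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. Their distribution $P$ belongs to a class $\mathcal P$.

**Assumption 1.** For some $B>0$ and every $P\in\mathcal P$, $D$ is independent of $(Y(1),Y(0),X)$, and $\pi=P(D=1)$ lies in $(B,1-B)$.

Fava also assumes bounded outcomes, which I do not need. For a measurable function $s$, let

$$F_j(t,s)=P(Y(j)\le s(X)+t),\qquad \Delta(t,s)=F_1(t,s)-F_0(t,s).$$

When $s$ is estimated, these probabilities refer to a fresh observation, with $s$ held fixed. Put $g_x(u)=P(Y(1)\le u\mid X=x)-P(Y(0)\le u\mid X=x)$. The set to be covered is $\Theta(P)=[\theta_L^*,\theta_U^*]$, where

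$$\theta_L^*=E\sup_u g_X(u),\qquad \theta_U^*=1+E\inf_u g_X(u).$$

When they exist, $s_L^*(x)$ and $s_U^*(x)$ denote a measurable maximizer and minimizer of $g_x$.

**Lemma 1** (Valid bounds; Fan and Park, 2010; Fava, 2026a). *For all $s$ and $t$,*

$$\Delta(t,s)\le\theta_L^*\le\theta\le\theta_U^*\le1+\Delta(t,s).$$

*The first inequality is an equality at $(t,s)=(0,s_L^*)$, and the last at $(0,s_U^*)$.*

*Proof.* The outer inequalities and the equality cases follow from $\Delta(t,s)=E\,g_X(s(X)+t)$. For the inner ones, $J_u=\mathbb I(Y(1)\le u)-\mathbb I(Y(0)\le u)$ satisfies $J_u\le\mathbb I(Y(1)\le Y(0))\le1+J_u$. Condition on $X$, optimize over $u$, and average. ∎

## 3 A Finite-Sample Inequality

This section bounds the error made by replacing a moving threshold indicator with a fixed binary label. All suprema in the paper are measurable by right-continuity.

**Lemma 2** (Random-walk bound). *Let $(V_i,Z_i)$, $i\le m$, be i.i.d. with values in $\mathbb R\times\{0,1\}$, and let $T$ be a nonempty interval. Put*

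$$f_i(t)=\mathbb I(V_i\le t)-Z_i,\qquad H_i=\sup_{t\in T}|f_i(t)|,\qquad q=\sup_{t\in T}E|f_1(t)|.$$

*Then $EH_i\le2q$ and*

$$E\sup_{t\in T}\Big|\sum_{i=1}^m\big(f_i(t)-Ef_i(t)\big)\Big|\le9\sqrt{mq}.$$

*Proof.* The events $\{f_i(t)=1\}$ increase with $t$, and the events $\{f_i(t)=-1\}$ decrease. The union of each family over $T$ therefore has probability at most $q$, so $EH_i\le2q$.

Let $f_i'$ be independent copies of the $f_i$, and let $\xi_i$ be independent fair signs. By Jensen's inequality and the symmetry of $f_i-f_i'$, the expectation to be bounded is at most

$$E\sup_T\Big|\sum_i\xi_i(f_i-f_i')\Big|\le2E\sup_T\Big|\sum_i\xi_if_i\Big|.$$

Condition on the data and let $N=\sum_iH_i$. For $t\in T$,

$$\sum_i\xi_if_i(t)=\sum_{i:H_i=1}\xi_i\,\mathbb I(V_i\le t)-\sum_{i:H_i=1}\xi_iZ_i.$$

Order these $N$ units by $V_i$. The first sum on the right is then a position of an $N$-step simple random walk. By Doob's $L^2$ inequality, its maximal absolute value has second moment at most $4N$. The second sum does not depend on $t$ and has second moment at most $N$. The resulting bound is $2E(2\sqrt N+\sqrt N)\le6\sqrt{2mq}\le9\sqrt{mq}$. ∎

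## 4 Large-Sample Inference for the Cross-Fitted Bounds

I first define Fava's estimators and state his assumptions. Theorem 1 gives their limit distribution, and Theorem 2, the main result, gives coverage. Theorem 3 treats exactness, and Theorem 4 gives the counterexample. Throughout, $A\in\{L,U\}$ and $j\in\{0,1\}$.

**Definition 1** (Cross-fitted estimators). Fix $K\ge2$.

1. Split the $n_j$ units of each arm $j$ at random into $K$ folds whose sizes differ by at most one. Let $k(i)$ be the fold of unit $i$.
2. Fit $\hat s_{L,k}$ and $\hat s_{U,k}$ on the data outside fold $k$. Put $\hat V_{A,i}=Y_i-\hat s_{A,k(i)}(X_i)$.
3. Let
$$\hat\Delta_A(t)=\frac1{n_1}\sum_{i:D_i=1}\mathbb I(\hat V_{A,i}\le t)-\frac1{n_0}\sum_{i:D_i=0}\mathbb I(\hat V_{A,i}\le t).$$
Set $\hat\theta_L=\max_t\hat\Delta_L(t)$ and $\hat\theta_U=1+\min_t\hat\Delta_U(t)$, with optimizers $\hat t_L$ and $\hat t_U$.

**Assumption 2.** There are functions $s_A$ and numbers $t_A$, depending on $P$, with the following properties.

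(i) For every $k$ and $\eta>0$, $\sup_{P\in\mathcal P}P(|\hat s_{A,k}(X)-s_A(X)|>\eta)\to0$, where $X$ is a fresh draw.

(ii) The CDFs $F_j(\cdot,s_A)$, $P\in\mathcal P$, are uniformly equicontinuous.

(iii) Let $d_A(t)=\sum_j|F_j(t,s_A)-F_j(t_A,s_A)|$. For every $\varepsilon>0$ there is $\gamma>0$ such that, for all $P\in\mathcal P$,
$$d_L(t)\ge\varepsilon\implies\Delta(t,s_L)\le\Delta(t_L,s_L)-\gamma,$$
$$d_U(t)\ge\varepsilon\implies\Delta(t,s_U)\ge\Delta(t_U,s_U)+\gamma.$$

(iv) For some $C>0$ and all $P\in\mathcal P$, $C<F_j(t_A,s_A)<1-C$.

I center the estimators at

$$\bar\theta_L=\sup_t\bar\Delta_L(t),\qquad\bar\theta_U=1+\inf_t\bar\Delta_U(t),\qquad\text{where }\ \bar\Delta_A(t)=\frac1K\sum_k\Delta(t,\hat s_{A,k}).$$

These centers are random, but Lemma 1 gives

$$\bar\theta_L\le\theta_L^*\le\theta_U^*\le\bar\theta_U.\tag{1}$$

The limiting labels are $Z_{A,i}=\mathbb I(Y_i\le s_A(X_i)+t_A)$. Let $\hat p_{A,j}$ and $p_{A,j}$ be their sample and population means in arm $j$, and put

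$$S_A=(\hat p_{A,1}-p_{A,1})-(\hat p_{A,0}-p_{A,0}).$$

Let $\Omega_j$ be the covariance matrix of $(Z_{L,i},Z_{U,i})$ in arm $j$, and let $\Sigma_P=\Omega_1/\pi+\Omega_0/(1-\pi)$. The estimator $\hat\Sigma$ replaces $\pi$ by $n_1/n$ and $\Omega_j$ by the within-arm empirical covariance matrix of the labels $\hat Z_{A,i}=\mathbb I(\hat V_{A,i}\le\hat t_A)$. Write $\hat\sigma_L,\hat\sigma_U,\hat\rho$ for its standard deviations and correlation.

Limits are taken along an arbitrary sequence $P_n\in\mathcal P$, which makes them uniform over $\mathcal P$.

**Theorem 1** (Reduction to two proportions). *Under Assumptions 1 and 2(i)–(iii),*

$$\hat\theta_A-\bar\theta_A=S_A+o_P(n^{-1/2}),\qquad\hat\Sigma-\Sigma_{P_n}=o_P(1).$$

*If $\Sigma_{P_n}\to\Sigma$, then $\sqrt n\,(\hat\theta_L-\bar\theta_L,\ \hat\theta_U-\bar\theta_U)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The two-sided interval uses a nonrandom threshold $h_n$ with $\sqrt n\,h_n\to\infty$. Let $\Lambda=\hat\theta_U-\hat\theta_L$ if this difference exceeds $h_n$, and $\Lambda=0$ otherwise. For standard normal $N_L,N_U$ with correlation $\rho$, let

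$$\Psi_\rho(c_L,c_U)=P(N_L\le c_L,\ -N_U\le c_U).$$

The critical values $(\hat c_L,\hat c_U)$ minimize $\hat\sigma_Lc_L+\hat\sigma_Uc_U$ subject to

$$\Psi_{\hat\rho}\big(c_L,\ c_U+\sqrt n\Lambda/\hat\sigma_U\big)\ge1-\alpha,\qquad\Psi_{\hat\rho}\big(c_L+\sqrt n\Lambda/\hat\sigma_L,\ c_U\big)\ge1-\alpha.\tag{2}$$

These constraints force $\hat c_L,\hat c_U\ge z_\alpha$. The interval, which may be empty, is

$$\widehat{CI}_\alpha=\big[\hat\theta_L-\hat c_L\hat\sigma_L/\sqrt n,\ \ \hat\theta_U+\hat c_U\hat\sigma_U/\sqrt n\big].$$

Call a confidence set $I_n$ *uniformly valid* if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta(P)}P(\theta\in I_n)\ge1-\alpha.$$

**Theorem 2** (Uniform coverage). *Let Assumptions 1 and 2 hold.*

*(a) The intervals $[\hat\theta_L-z_\alpha\hat\sigma_L/\sqrt n,\infty)$ and $(-\infty,\hat\theta_U+z_\alpha\hat\sigma_U/\sqrt n]$ are uniformly valid.*

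*(b) $\widehat{CI}_\alpha$ is uniformly valid if there are nonrandom $b_L\le b_U$, which may depend on $n$ and $P$, such that*

$$\bar\theta_A-b_A=o_P(h_n+b_U-b_L),\qquad A\in\{L,U\}.\tag{3}$$

*(c) There is a sequence $h_n^0\to0$, depending only on $\mathcal P$ and the fitting procedure, such that (3) holds whenever $h_n\ge h_n^0$ for large $n$. If $\inf_{P\in\mathcal P}(\theta_U^*-\theta_L^*)>0$, then (3) holds for every $h_n$.*

In particular, any constant threshold $h_n=h>0$ is valid with no additional assumption. The next result is Fava's Theorem 5.

**Theorem 3** (Exactness). *Let Assumptions 1 and 2 hold. If $s_A=s_A^*$, then $\bar\theta_A-\theta_A^*=o_P(1)$. The stronger conclusion $\bar\theta_A-\theta_A^*=o_P(n^{-1/2})$ holds under the following two conditions:*

*(i) the conditional CDFs of $Y(j)$ given $X=x$ are twice continuously differentiable, with second derivatives bounded uniformly in $x$ and $P$;*

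*(ii) $E[(\hat s_{A,k}(X)-s_A^*(X))^2\mid\hat s_{A,k}]=o_P(n^{-1/2})$ for each $k$.*

When these conditions hold for both bounds, (3) holds with $b_A=\theta_A^*$ for every $h_n$. Without some such restriction, the two-sided interval can fail.

**Theorem 4** (Failure for an arbitrary threshold). *Let $K=2$, $h_n\to0$ and $\sqrt n\,h_n\to\infty$. There are a distribution $P$ with bounded outcomes and a learner that satisfy Assumptions 1 and 2 with $\mathcal P=\{P\}$, for which $\Theta(P)=\{1/2\}$ and*

$$\liminf_{n\to\infty}P\big(\tfrac12\notin\widehat{CI}_\alpha\big)\ge2\alpha\big[1-2\Phi(-z_\alpha/\sqrt2)\big].$$

*At $\alpha=0.05$ the right side exceeds $0.075$.*

**Remark 1.** When the estimated bounds are far apart, (2) spends the whole error probability $\alpha$ at each endpoint. This is safe if only one endpoint can be close to $\theta$. With random centers, the data can decide which endpoint that is. The learner in Theorem 4 is designed to exploit this, and I do not claim that common learners behave so. The example does not affect the one-sided tests in Fava's application.

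## 5 Conclusion

One random-walk bound removes both the estimated adjustment and the estimated optimizer from Fava's estimators. What remains is the two-sample problem for proportions. One-sided inference needs no rate for the learner. Two-sided inference needs none either, provided the threshold $h_n$ dominates the fluctuations of the random centers.

## Appendix

### A.1 Comparison with Fava (2026a)

Fava first replaces the estimated adjustment by its limit. This uses a uniform Donsker and pre-Gaussian property, a stochastic equicontinuity theorem and a pointwise variance calculation. He then replaces the estimated optimizer, using M-estimator consistency and a second equicontinuity argument. Inequality (5) below makes both replacements together, and its only input is Lemma 2. I keep two elementary calculations from his proofs: the bound on $r_n$ in Step 1 and the Taylor expansion for exactness.

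His lower center is $\bar\Delta_L(\hat t_L)$. Inequality (6) also holds with that center, so it differs from mine by $o_P(n^{-1/2})$, and all the results apply to either. Taking the supremum as the center shortens the proof of exactness to one display.

For the two-sided interval, he applies Proposition 3 of Stoye (2009) with random centers. That proposition concerns nonrandom bounds, and Theorem 4 shows that it does not extend to random ones. I argue directly.

### A.2 Proofs

**Proof of Theorem 1.** Interchanging the arms turns $1-\hat\theta_U$ into a lower-bound estimator. Steps 1–3 therefore treat $A=L$, and I drop that subscript except on $t_L$.

I work on the event $\min(n_0,n_1)\ge Bn/2$, which depends only on the assignments and has probability tending to one. Let $\mathcal F_k$ be generated by the assignments, the folds, the data outside fold $k$, and any randomization used to fit $\hat s_k$. Given $\mathcal F_k$, the function $\hat s_k$ is fixed, and the units of fold $k$ in arm $j$ are i.i.d. copies of $(Y(j),X)$.

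*Step 1: Few labels change.* For a fresh observation, define

$$r_n=\max_{j,k}\sup_tP\Big(\mathbb I(Y(j)\le\hat s_k(X)+t)\ne\mathbb I(Y(j)\le s(X)+t)\Bigm|\hat s_k\Big).$$

The two indicators agree unless $|\hat s_k(X)-s(X)|>\eta$ or $|Y(j)-s(X)-t|\le\eta$. Let $n\to\infty$ and then $\eta\to0$. Assumptions 2(i) and 2(ii) give $Er_n\to0$.

Fix $\varepsilon>0$ and let $T=\{t:d(t)<\varepsilon\}$, an interval containing $t_L$. For a unit $i$ in fold $k$, the triangle inequality gives

$$\sup_{t\in T}P\big(\mathbb I(\hat V_i\le t)\ne Z_i\mid\mathcal F_k\big)\le r_n+\varepsilon.\tag{4}$$

*Step 2: The changes nearly cancel.* Apply Lemma 2 to $(\hat V_i,Z_i)$ in each of the $2K$ cells defined by an arm and a fold, conditioning on the corresponding $\mathcal F_k$. Divide by $n_j$, take expectations using (4) and Jensen's inequality, and sum over cells. This gives

$$R_n:=\sup_{t\in T}\big|\hat\Delta(t)-\bar\Delta(t)-S\big|,\qquad\sqrt n\,ER_n\le M\sqrt{\varepsilon+Er_n}+O(n^{-1/2}),\tag{5}$$

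with $M=18K\sqrt{2/B}$. The last term allows for unequal folds, whose weights in arm $j$ differ from $1/K$ by at most $1/n_j$.

The same calculation with all labels equal to zero and $T=\mathbb R$ gives $\sup_t|\hat\Delta(t)-\bar\Delta(t)|=O_P(n^{-1/2})$.

*Step 3: Take suprema.* Since $\sup_t|\bar\Delta(t)-\Delta(t,s)|\le2r_n$, both $\hat\Delta$ and $\bar\Delta$ are uniformly within $\gamma/3$ of $\Delta(\cdot,s)$ with probability tending to one. On that event, Assumption 2(iii) makes each of them smaller at every $t\notin T$ than at $t_L$. Thus $\hat t\in T$, both suprema can be restricted to $T$, and

$$|\hat\theta-\bar\theta-S|\le R_n.\tag{6}$$

Apply Markov's inequality to (5), and let $n\to\infty$ and then $\varepsilon\to0$. This proves the expansion.

*Step 4: Two proportions.* When $\hat t\in T$, we have $|\hat Z_i-Z_i|\le H_i$, with $H_i$ as in Lemma 2. By that lemma and (4), $EH_i\le2(\varepsilon+Er_n)$. Since $\varepsilon$ is arbitrary, the fraction of units with $\hat Z_{A,i}\ne Z_{A,i}$ is $o_P(1)$ for both $A$. The labels are binary, so replacing $\hat Z$ by $Z$ changes $\hat\Sigma$ by $o_P(1)$. Chebyshev's inequality then gives $\hat\Sigma-\Sigma_{P_n}=o_P(1)$.

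Given the assignments, $\sqrt n(S_L,S_U)$ is a sum of independent centered vectors, each of size $O(n^{-1/2})$. Its conditional covariance is $(n/n_1)\Omega_1+(n/n_0)\Omega_0=\Sigma_{P_n}+o_P(1)$. Lindeberg's theorem gives the normal limit. ∎

The next lemma is used only for the two-sided interval. It relies on the theorem of Prékopa (1973) that integrating out some variables of a log-concave function leaves a log-concave function.

**Lemma A.1** (Critical values when $\Lambda=0$). *For $\sigma_L,\sigma_U>0$ and $|\rho|\le1$, the minimizer of $\sigma_Lc_L+\sigma_Uc_U$ subject to $\Psi_\rho(c)\ge1-\alpha$ is unique and continuous in $(\sigma_L,\sigma_U,\rho)$.*

*Proof.* The feasible set is closed, lies in $[z_\alpha,\infty)^2$, and contains $(z_{\alpha/2},z_{\alpha/2})$. Minimizers therefore exist and are locally bounded in the parameters. If $\rho=-1$, the only minimizer is $(z_\alpha,z_\alpha)$.

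Suppose $\rho>-1$ and there are two minimizers. By Prékopa's theorem, $\Psi_\rho$ is log-concave, so the segment joining them consists of minimizers, and $\Psi_\rho=1-\alpha$ on it. On this segment $\Psi_\rho$ agrees with a real-analytic function on $\mathbb R^2$: itself if $|\rho|<1$, and $\Phi(c_L)+\Phi(c_U)-1$ if $\rho=1$. That function must equal $1-\alpha$ on the whole line through the segment. But along the line one coordinate tends to $-\infty$ and the other to $+\infty$, so the function tends to zero. This is a contradiction.

Finally, let the parameters converge. Any limit point of the minimizers is feasible, because $\Psi$ is jointly continuous in $(\rho,c)$. It is also optimal: adding $(\eta,\eta)$ to the minimizer of the limiting problem makes it strictly feasible, and hence feasible for nearby parameters. Uniqueness now gives continuity. ∎

**Proof of Theorem 2.** Take any $P_n\in\mathcal P$ and $\theta_n\in\Theta(P_n)$. It suffices to show that every subsequence has a further subsequence with limiting coverage at least $1-\alpha$. We may thus assume $\Sigma_{P_n}\to\Sigma$. By Assumption 2(iv), $\Sigma$ has positive diagonal entries. Let $\rho$ be its correlation. Theorem 1 gives

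$$(W_L,W_U):=\sqrt n\left(\frac{\hat\theta_L-\bar\theta_L}{\hat\sigma_L},\ \frac{\bar\theta_U-\hat\theta_U}{\hat\sigma_U}\right)\xrightarrow{d}(N_L,-N_U).$$

(a) By (1), an endpoint with critical value $c_A$ lies on the correct side of $\theta_n$ whenever $W_A\le c_A$. Taking $c_A=z_\alpha$ proves (a). Since $\hat c_A\ge z_\alpha$, each endpoint of $\widehat{CI}_\alpha$ also errs with limiting probability at most $\alpha$.

(b) Put $w_n=b_U-b_L$. By (3) and Theorem 1, $\hat\theta_A-b_A=o_P(h_n+w_n)$. Along a further subsequence, one of two cases holds for all $n$.

- If $w_n\le h_n/2$, then $\Lambda=0$ with probability tending to one. By Lemma A.1, $(\hat c_L,\hat c_U)$ converges in probability to a constant $c$ with $\Psi_\rho(c)\ge1-\alpha$. Coverage is at least $P(W_L\le\hat c_L,\,W_U\le\hat c_U)$, which tends to $\Psi_\rho(c)$.
- If $w_n>h_n/2$, we may also assume that $\theta_n$ stays on one side of the midpoint of $[b_L,b_U]$, say $\theta_n\le b_U-w_n/2$. The upper endpoint is at least $\hat\theta_U+z_\alpha\hat\sigma_U/\sqrt n=b_U+o_P(w_n)$, so it exceeds $\theta_n$ with probability tending to one. The lower endpoint errs with limiting probability at most $\alpha$.

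(c) Take $b_L=\sup_t\Delta(t,s_L)$ and $b_U=1+\inf_t\Delta(t,s_U)$. Let $r_{A,n}$ be the quantity $r_n$ of Step 1 for the bound $A$. Then $|\bar\theta_A-b_A|\le2r_{A,n}$, and $e_n:=\sup_{P\in\mathcal P}E(r_{L,n}+r_{U,n})\to0$ because the sequence $P_n$ in Step 1 was arbitrary. By Markov's inequality, $h_n^0=\sqrt{e_n}+n^{-1/4}$ has the stated property. The last claim follows from $b_U-b_L\ge\theta_U^*-\theta_L^*$. ∎

**Proof of Theorem 3.** By Lemma 1 and $\bar\theta_L\ge\bar\Delta_L(0)$,

$$0\le\theta_L^*-\bar\theta_L\le\frac1K\sum_kE\big[g_X(s_L^*(X))-g_X(\hat s_{L,k}(X))\bigm|\hat s_{L,k}\big].$$

If $s_L=s_L^*$, the right side is at most $2r_{L,n}=o_P(1)$. Under condition (i), $g_x'(s_L^*(x))=0$, so Taylor's theorem bounds the integrand by a constant times $(\hat s_{L,k}(X)-s_L^*(X))^2$. Condition (ii) gives the rate. The upper bound is symmetric. ∎

**Proof of Theorem 4.**

*The distribution.* Let $\pi=1/2$ and let $X=\pm1$ with equal probability. When $X=1$, let $Y(1)$ be uniform on $[-1,1]$ and $Y(0)$ uniform on $[-2,-1]\cup[1,2]$. When $X=-1$, interchange the two laws. Then $g_x=xg$, where $g$ is the odd function with

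$$g(u)=\begin{cases}u/2,&0\le u\le1,\\ 1-u/2,&1\le u\le2,\\ 0,&u\ge2.\end{cases}$$

Hence $\Theta(P)=\{1/2\}$. Take $s_L(x)=x$, $s_U(x)=-x$ and $t_L=t_U=0$. For $\lambda\in[1/2,1]$,

$$\Delta(t,\lambda s_L)=-\Delta(t,\lambda s_U)=\tfrac12\big[g(\lambda+t)+g(\lambda-t)\big].$$

This equals $\lambda/2$ at $t=0$. It is at most $\lambda/2$ for $|t|\le\lambda$ and at most $1/4$ for $|t|>\lambda$. Therefore

$$\sup_t\Delta(t,\lambda s_L)=\lambda/2,\qquad1+\inf_t\Delta(t,\lambda s_U)=1-\lambda/2.\tag{7}$$

The conditional densities are at most $1/2$, which gives Assumption 2(ii) and $d_A(t)\le|t|$. Also $\Delta(t,s_L)\le\frac12-\frac12\min(|t|,1)$, which gives Assumption 2(iii). In each arm, the two labels have means $1/4$ and $3/4$, in some order, and their product has mean $1/4$. Thus Assumption 2(iv) holds, $\rho=1/3$, and both diagonal entries of $\Sigma_P$ equal $\sigma^2=3/4$.

*The learner.* Let $Q_{A,k}$ be the treated-minus-control frequency of $\{Y\le s_A(X)\}$ in fold $k$, and let $\lambda_n=1-4h_n$. When trained on fold $k$, the learner returns

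$$(s_L,\lambda_ns_U)\ \text{ if }Q_{L,k}+Q_{U,k}>0,\qquad(\lambda_ns_L,s_U)\ \text{ otherwise.}$$

Assumption 2(i) holds because $\lambda_n\to1$. These outputs also have Fava's plug-in form. They optimize the difference of the estimated conditional CDFs obtained by moving the relevant breakpoint $\pm1$ of the true laws to $\pm\lambda_n$, keeping the mass of each piece.

*The coverage.* Put

$$W_{L,k}=\sqrt{n/2}\,\big(Q_{L,k}-\tfrac12\big)/\sigma,\qquad W_{U,k}=-\sqrt{n/2}\,\big(Q_{U,k}+\tfrac12\big)/\sigma.$$

The pairs $(W_{L,k},W_{U,k})$, $k=1,2$, converge to two independent standard normal pairs, each with correlation $-1/3$. By Theorem 1, $W_A=(W_{A,1}+W_{A,2})/\sqrt2+o_P(1)$. The learner's first option is taken exactly when $W_{L,k}>W_{U,k}$.

Suppose this inequality holds in both folds. By (7), $\bar\theta_L=1/2$ and $\bar\theta_U=1/2+2h_n$. Then $\Lambda=2h_n+O_P(n^{-1/2})$, so $\sqrt n\Lambda\to\infty$. For every $\eta>0$, the pair $(z_\alpha+\eta,z_\alpha+\eta)$ satisfies (2) with probability tending to one, which forces $\hat c_L\to z_\alpha$. The interval misses $1/2$ whenever $W_L>\hat c_L$.

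In the Gaussian limit, $W_{L,k}-W_{U,k}$ has variance $8/3$ and covariance $4/(3\sqrt2)$ with $W_L$. Given $W_L=a$, it is therefore normal with mean $4a/(3\sqrt2)$ and variance $16/9$. It is negative with conditional probability $\Phi(-a/\sqrt2)$. A union bound over the two folds gives, in the limit,

$$P\big(W_L>z_\alpha,\ W_{L,k}>W_{U,k}\text{ for }k=1,2\big)\ge\alpha\big[1-2\Phi(-z_\alpha/\sqrt2)\big].$$

Interchanging $L$ and $U$ gives a disjoint event, with the same bound, on which the upper endpoint fails. Adding the two proves the inequality. At $\alpha=0.05$, $\Phi(-z_\alpha/\sqrt2)<0.123$, so the sum exceeds $0.075$. ∎
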